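\documentclass{amsart}
\usepackage{amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cen}{(\tfrac12,\tfrac12)}

\begin{document}
\title[Bias and deviation of copula estimators]{The exact trade-off between bias and deviation of copula estimators under a density bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how small the bias of a copula estimator can be when its deviation from its expectation is restricted. The margins are unknown, and the copula density is at most $L/\sqrt{u(1-u)v(1-v)}$, with $L\ge2$. If the mean maximal deviation is at most $\lambda_n/\sqrt n$, where $\lambda_n\to\infty$, the least worst-case bias is asymptotic to $\pi/(4m_n)$. Here $nI(m_n/n)=\min\{\log\lambda_n,n\log2\}$ and $I$ is the Cram\'er function of a random sign. A rank estimator attains the bound. Over all copulas, the least bias has the same order. When the mean deviation may reach the scale of the law of the iterated logarithm, considered by Ba, Seck and Lo for kernel estimators, the bound is $\pi/(4\sqrt{n\log\log\log n})$.
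\end{abstract}

\maketitle

\section{Introduction}
Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent pairs with distribution function $H$ and unknown continuous margins $F$ and $G$. The copula $C$ of $H$ is the distribution function of $(U_l,V_l)=(F(X_l),G(Y_l))$. Its basic nonparametric estimator is the empirical copula of Deheuvels \cite{deh} (1979),
$$C_n(u,v)=\frac1n\sum_{l=1}^n\ind\{F_n(X_l)\le u,\ G_n(Y_l)\le v\},$$
where $F_n$ and $G_n$ are the empirical margins. We write $\|\cdot\|$ for the supremum norm on $[0,1]^2$.

Kernel versions of $C_n$ were introduced by Gijbels and Mielniczuk \cite{gm} (1990), Fermanian \textit{et al.} \cite{frw} (2004) and Chen and Huang \cite{ch} (2007), and modified by Omelka \textit{et al.} \cite{ogv} (2009). The resulting mirror-reflection, transformation and local linear estimators differ mainly in their treatment of the bias. For each of them, Ba, Seck and Lo \cite{bsl} (2016) state the law of the iterated logarithm (LIL)
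\begin{equation}\label{bsl}
\limsup_{n\to\infty}R_n\sup_h\|\hat C_{n,h}-\E\hat C_{n,h}\|\le3\quad\text{a.s.},\qquad R_n=\Big(\frac{n}{2\log\log n}\Big)^{1/2},
\end{equation}
where $h$ runs over a wide range of bandwidths. To pass from the expectation to $C$, they assume separately that the bias is small or that $C$ has bounded second derivatives. We ask how far the bias can be reduced, by any method and without such smoothness, before the deviation leaves the scale $1/R_n$, or any other prescribed scale.

The bias expansions of \cite{ch,ogv} need second derivatives. Without them, the standard bound for $C_n$ and its Bernstein smoothing is $O(n^{-1/2})$; see Segers \textit{et al.} \cite{sst} (2017). Doss and Sethuraman \cite{ds} (1989), Liu and Brown \cite{lb} (1993) and Hirano and Porter \cite{hp} (2012) showed, in general settings, that removing the bias for an irregular functional forces the variance to diverge. Quantitative trade-offs in other models are due to Low \cite{low} (1995) and to Derumigny and Schmidt-Hieber \cite{dsh} (2023). These works do not give the trade-off for copulas. We find it, with its exact constant under a standard bound on the density, for every deviation budget of larger order than $n^{-1/2}$.

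Several of our tools are borrowed. Unbiased estimation of a polynomial approximant, and the dual lower bounds, appear in Lepski \textit{et al.} \cite{lns} (1999) and Cai and Low \cite{cl} (2011). For the binomial model, see Paninski \cite{pan} (2003) and Jiao \textit{et al.} \cite{jhw} (2017). Complex analysis was used for a related trade-off by Polyanskiy \textit{et al.} \cite{psw} (2017). The number $\pi/4$ is the constant of Favard and Nikolskii for polynomial approximation of Lipschitz functions on $[0,1]$ (see \cite{nik}). Our estimator combines its two coordinates by the blending method of Gordon \cite{gor} (1971).

An estimator is any function $T_n(u,v)$ of the sample that is integrable, for each $(u,v)$, under the distributions considered. It need not be a copula, take its values in $[0,1]$, or depend only on the ranks. For a class $\mathcal A$ of copulas and $1<\lambda\le\infty$, define
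\begin{equation}\label{beta}
\beta_n(\mathcal A,\lambda)=\inf\Big\{\sup_H\|\E_HT_n-C\|\ :\ \sup_H\E_H\|T_n-\E_HT_n\|\le\frac{\lambda}{\sqrt n}\Big\}.
\end{equation}
The infimum is over all estimators, and $H$ ranges over the distributions with continuous margins and copula in $\mathcal A$. Outer expectations are used if necessary. Let $\mathcal C$ be the class of all copulas, and $\mathcal D_L$ the class of those with a density $c$ such that
$$c(u,v)\le\frac{L}{\sqrt{u(1-u)v(1-v)}}.$$
This is one of the three conditions in \cite[(9)]{ogv}, where it is checked for the Clayton, Gumbel, normal and Student copulas. We do not impose the other two, which concern $\partial^2C/\partial u^2$ and $\partial^2C/\partial v^2$.

Section 2 contains the results and Section 3 their proofs. The polynomials on which our estimator is based are constructed in the Appendix.

\section{Main results}
Let $I(x)=\sup_{\eta\ge0}(x\eta-\log\cosh\eta)$ for $x\ge0$. Thus $I(x)=\infty$ for $x>1$, and
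$$I(x)=\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x),\qquad0\le x\le1.$$
Throughout, $(\lambda_n)$ is a sequence in $(1,\infty]$ that tends to infinity. Define $\ell_n$ and $m_n\in(0,n]$ by
\begin{equation}\label{mn}
\ell_n=\min\{\log\lambda_n,\ n\log2\}=nI(m_n/n).
\end{equation}
We have $m_n\sim\sqrt{2n\log\lambda_n}$ if $\log\lambda_n=o(n)$, and $m_n=n$ if $\lambda_n\ge2^n$.

\begin{theorem}\label{t1}
For every $L\ge2$,
\begin{equation}\label{exact}
\lim_{n\to\infty}m_n\,\beta_n(\mathcal D_L,\lambda_n)=\frac\pi4.
\end{equation}
For the class of all copulas, there is an absolute constant $A_0$ such that
\begin{equation}\label{all}
\frac\pi4\le\liminf_{n\to\infty}m_n\,\beta_n(\mathcal C,\lambda_n)\le\limsup_{n\to\infty}m_n\,\beta_n(\mathcal C,\lambda_n)\le A_0.
\end{equation}
The lower bounds remain true if both norms in \eqref{beta} are replaced by absolute values at the point $\cen$.
\end{theorem}

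\begin{theorem}\label{t2}
There are rank estimators $T_n$ and numbers $\delta_n\to0$ such that, for every sample without ties,
$$\|T_n-C_n\|\le\delta_n\frac{\min\{\lambda_n,2^n\}}{\sqrt n},$$
and, for every $L\ge2$,
$$\sup_{C\in\mathcal D_L}\|\E T_n-C\|\le\frac{\pi+o(1)}{4m_n}.$$
\end{theorem}

Statement \eqref{bsl} concerns a fixed distribution, whereas the worst case in \eqref{beta} may change with $n$. For subexponential budgets, the same constant appears when no uniformity is required.

\begin{theorem}\label{t3}
Suppose that $\log\lambda_n=o(n)$. Let $\mathcal H$ be the set of distributions with continuous margins and a copula density bounded by $3$. Let $Z_n$ be integrable real statistics such that $\E_H|Z_n-\E_HZ_n|=O(\lambda_n/\sqrt n)$ for each $H\in\mathcal H$, with a constant that may depend on $H$. Then
$$\sup_{H\in\mathcal H}\ \limsup_{n\to\infty}\ \sqrt{2n\log\lambda_n}\ \big|\E_HZ_n-C\cen\big|\ge\frac\pi4.$$
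\end{theorem}

\textbf{Remark}.
\begin{itemize}
\item[1)] Inverting \eqref{exact} gives the price of a prescribed worst-case bias on $\mathcal D_L$. For the bias $b_n/\sqrt n$, with $b_n\to0$ and $\sqrt n\,b_n\to\infty$, the least worst-case mean deviation is
$$n^{-1/2}\exp\{(1+o(1))\pi^2/(32b_n^2)\}.$$
For the bias $b/n$, with $b>\pi/4$, it is $\exp\{nI(\pi/(4b))+o(n)\}$. For $b<\pi/4$ and large $n$, the bias $b/n$ cannot be reached.
\item[2)] Take the three kernel estimators with rank pseudo-observations, a fixed symmetric probability kernel on $[-1,1]$ and any nonrandom bandwidths $h_n\le1/2$. Each has the form $\int f(x)g(y)\,dC_n(x,y)$, where $f$ and $g$ have uniformly bounded supremum and variation. By summation by parts and \eqref{kiefer} below, its mean deviation is $O(n^{-1/2})$. Its worst-case bias on $\mathcal D_2$ is therefore eventually at least a positive multiple of $n^{-1/2}$; otherwise \eqref{exact} would fail for some slowly increasing $\lambda_n$.
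\item[3)] Averaging an estimator over $k_n$ independent samples of size $n$ divides its variance by $k_n$ and keeps its bias. If $k_n\to\infty$ and $\log k_n=o(n)$, the least worst-case pointwise root mean squared error of such an average on $\mathcal D_L$ is asymptotic to $\pi/(4\sqrt{n\log k_n})$. To see this, use Theorem \ref{t1} with $\lambda_n=\sqrt{k_n}$, and Theorem \ref{t2} and \eqref{kiefer} with $\lambda_n=\sqrt{k_n}/\log k_n$.
\item[4)] We do not identify the constant in \eqref{all}. We make no claim of optimality for smaller classes with bounded second derivatives.
\end{itemize}

At the scale of \eqref{bsl}, the results take the following form.

\begin{corollary}\label{cr1}
{\rm(a)} Suppose that $\E_H\|T_n-\E_HT_n\|=O(1/R_n)$ for each $H\in\mathcal H$. Then, for every $b<\pi/4$, there is an $H\in\mathcal H$ such that
$$\|\E_HT_n-C\|>\frac{b}{\sqrt{n\log\log\log n}}\quad\text{for infinitely many }n.$$
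{\rm(b)} There are rank estimators $T_n$ such that, for every $H$ with continuous margins, $\E_H\|T_n-\E_HT_n\|=o(1/R_n)$ and
$$\limsup_{n\to\infty}R_n\|T_n-\E_HT_n\|=\limsup_{n\to\infty}R_n\|C_n-C\|\le\frac32\quad\text{a.s.},$$
while, for every $L\ge2$,
$$\sup_{C\in\mathcal D_L}\|\E T_n-C\|\sim\frac{\pi}{4\sqrt{n\log\log\log n}}.$$
\end{corollary}

\textbf{Remark}. If randomization is allowed, an almost sure bound alone does not restrict the bias, which is why the deviation is measured in mean. Indeed, let $T_n$ be any estimator and let $\xi_n$ be Bernoulli variables of mean $n^{-2}$, independent of the data. Then $C_n+n^2\xi_n(T_n-C_n)$ has the expectation of $T_n$, and almost surely it equals $C_n$ for all large $n$.

\section{Proofs}
Since $x^2/2\le I(x)\le x^2$ on $[0,1]$, we have
\begin{equation}\label{size}
\sqrt{n\ell_n}\le m_n\le\sqrt{2n\ell_n},\qquad\ell_n\to\infty.
\end{equation}
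By convexity, $I(sx)\ge sI(x)$ for $s\ge1$. Put
$$B_{k,N}(x)=\binom Nkx^k(1-x)^{N-k},\qquad\tau(\theta)=\sin^2(\theta/2).$$
The function $I$ enters both the upper and the lower bound through the identities
\begin{equation}\label{ell}
|\tau(\xi+i\eta)|=\frac{\cosh\eta-\cos\xi}2,\qquad|1-\tau(\xi+i\eta)|=\frac{\cosh\eta+\cos\xi}2.
\end{equation}

Let $\widetilde C_n$ be the empirical distribution function of the $(U_l,V_l)$, and $\Delta_n=\|\widetilde C_n-C\|$. Both $|F_n(X_l)-U_l|$ and $|G_n(Y_l)-V_l|$ are at most $\Delta_n$, and $C$ is $1$-Lipschitz in each variable. Hence $\|C_n-C\|\le3\Delta_n$. Kiefer \cite{kie} proved that $\mathbb P(\sqrt n\Delta_n>x)\le A_1e^{-x^2}$, with $A_1$ absolute, and that $\limsup R_n\Delta_n=1/2$ a.s. Consequently,
\begin{equation}\label{kiefer}
\sup_{C\in\mathcal C}\E\|C_n-C\|^2=O(1/n),\qquad\limsup_{n\to\infty}R_n\|C_n-C\|\le\frac32\quad\text{a.s.}
\end{equation}

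\subsection*{The upper bounds}
We replace the integrated kernels of the kernel estimators by the following polynomials. The proposition is proved in the Appendix.

\begin{proposition}\label{p1}
For each $0<\eps<1/4$ there is a constant $A$ with the following property. For all real $m\ge1$ and $u\in[0,1]$, there is a real polynomial $p_{m,u}$ of degree less than $m$ such that, with $e_{m,u}(x)=p_{m,u}(x)-\ind\{x\le u\}$:
\begin{itemize}
\item[(P.i)] For every measurable $f:[0,1]\to[0,1]$,
$$\Big|\int_0^1e_{m,u}(x)f(x)\,dx\Big|\le\frac{\pi+2\eps}{8m}.$$
\item[(P.ii)] We have $|e_{m,u}|\le A$ on $[0,1]$, and
$$\int_0^1\frac{|e_{m,u}(x)|}{\sqrt{x(1-x)}}\,dx\le\frac Am.$$
\item[(P.iii)] Let $N$ be an integer, $m=(1-\eps)\rho N$ with $0<\rho\le1$, and $p_{m,u}=\sum_{k=0}^Na(k)B_{k,N}$. Then
$$\big|a(k)-\ind\{k\le Nu\}\big|\le\frac{A\,e^{(1-\eps)NI(\rho)}}{(1+m|k/N-u|)^2},\qquad0\le k\le N.$$
\end{itemize}
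\end{proposition}

\begin{proof}[Proof of Theorem \ref{t2} and of the upper bounds in Theorem \ref{t1}]
Fix $0<\eps<1/4$ and let $n$ be large. The letter $A$ denotes constants that depend only on $\eps$. Put
$$\rho=m_n/n,\qquad N'=\lfloor\eps n\rfloor,\qquad N=n-1-N',\qquad m(j)=(1-\eps)\rho j.$$
Then $m(N)\ge(1-2\eps)^2m_n$ and $m(N)\ge m(N')\ge\eps m_n/2$. For $j\in\{N,N'\}$, let $a_{j,u}(k)$ be the coefficients of $p_{m(j),u}$ in the basis $(B_{k,j})_{0\le k\le j}$.

Let $(N_1,N_2)$ be one of $(N,N')$, $(N',N)$, $(N',N')$. Choose uniformly an index $l$ and two disjoint subsets $\mathcal J_1,\mathcal J_2$ of $\{1,\dots,n\}\setminus\{l\}$, of sizes $N_1,N_2$. Write $\E^*$ for the average over this choice, the sample being fixed. Set
$$K_1=\#\{j\in\mathcal J_1:X_j<X_l\},\qquad K_2=\#\{j\in\mathcal J_2:Y_j<Y_l\},$$
and $S_{N_1,N_2}(u,v)=\E^*[a_{N_1,u}(K_1)\,a_{N_2,v}(K_2)]$. Our estimator is
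\begin{equation}\label{est}
T_n=S_{N,N'}+S_{N',N}-S_{N',N'}.
\end{equation}
It depends only on the ranks. This combination lets each coordinate use nearly the whole sample.

\medskip\noindent\textbf{The bias.} Given $l,\mathcal J_1,\mathcal J_2$ and $(U_l,V_l)$, the counts $K_1$ and $K_2$ are independent and binomial, with parameters $(N_1,U_l)$ and $(N_2,V_l)$. Therefore
$$\E S_{N_1,N_2}(u,v)=\int p_{m(N_1),u}(x)\,p_{m(N_2),v}(y)\,dC(x,y).$$
Write $e_u=e_{m(N),u}$ and $\tilde e_u=e_{m(N'),u}$. Expanding the products gives
\begin{align*}
\E T_n(u,v)-C(u,v)={}&\int\big[e_u(x)\ind\{y\le v\}+\ind\{x\le u\}e_v(y)\big]\,dC\\
&+\int\big[e_u(x)\tilde e_v(y)+\tilde e_u(x)e_v(y)-\tilde e_u(x)\tilde e_v(y)\big]\,dC.
\end{align*}
Apply (P.i) with $f(x)=\mathbb P(V_1\le v\mid U_1=x)$, and likewise in the other variable. The first integral is then at most $(\pi+2\eps)/(4m(N))$ in absolute value. For $C\in\mathcal D_L$, (P.ii) bounds the second integral by $AL/m_n^2$. For an arbitrary copula, bound one factor of each product by $A$ and use the uniform margins; this gives $A/m_n$. Thus
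\begin{equation}\label{ub1}
\sup_{C\in\mathcal D_L}\|\E T_n-C\|\le\frac{\pi+2\eps}{4(1-2\eps)^2m_n}+\frac{AL}{m_n^2},\qquad\sup_{C\in\mathcal C}\|\E T_n-C\|\le\frac A{m_n}.
\end{equation}

\medskip\noindent\textbf{The deviation.} Fix a sample without ties. Under $\E^*$, the index $l$ is uniform in the set $\{l\}\cup\mathcal J_1$, given that set. So $K_1$ is uniform on $\{0,\dots,N_1\}$, and similarly for $K_2$. Let $\chi_1=\ind\{K_1\le N_1u\}$ and $\chi_2=\ind\{K_2\le N_2v\}$. By (P.iii),
$$\E^*|a_{N_1,u}(K_1)-\chi_1|\le\frac A{m_n}e^{(1-\eps)N_1I(\rho)},\qquad\max_k|a_{N_1,u}(k)|\le Ae^{(1-\eps)N_1I(\rho)},$$
and the same holds in the second coordinate. Since $(N_1+N_2)I(\rho)\le\ell_n$,
$$|S_{N_1,N_2}(u,v)-\E^*\chi_1\chi_2|\le Ae^{(1-\eps)\ell_n}/m_n.$$
Given $F_n(X_l)=j/n$, the count $K_1$ is hypergeometric with mean $N_1(j-1)/(n-1)$. Hoeffding's inequality for sampling without replacement \cite{hoe} yields
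$$\E^*\big|\chi_1-\ind\{F_n(X_l)\le u\}\big|\le\frac1n\sum_{j=1}^n\exp\Big\{-2N_1\Big(\Big|\frac jn-u\Big|-\frac1n\Big)_+^2\Big\}\le\frac A{\sqrt n}.$$
The same bound holds for $\chi_2$, so $|\E^*\chi_1\chi_2-C_n(u,v)|\le A/\sqrt n$. With \eqref{size} and \eqref{est}, we obtain
\begin{equation}\label{ub2}
\|T_n-C_n\|\le Ae^{-\eps\ell_n}\,\frac{\min\{\lambda_n,2^n\}}{\sqrt n}.
\end{equation}

Now $\E\|T_n-\E T_n\|\le2\E\|T_n-C\|$. By \eqref{kiefer} and \eqref{ub2}, $T_n$ satisfies the constraint in \eqref{beta} over all copulas when $n$ is large. Taking $\eps=1/8$ in \eqref{ub1} gives the upper bound in \eqref{all}. Letting $\eps\to0$ after $n\to\infty$ gives the upper bound in \eqref{exact}.

For Theorem \ref{t2}, let $\eps=\eps_n$ tend to zero so slowly that \eqref{ub1} and \eqref{ub2} remain valid and that their constants satisfy $Ae^{-\eps_n\ell_n}\to0$ and $A/m_n\to0$.
\end{proof}

\subsection*{The lower bounds}
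We first show that the expectation of a statistic of moderate size cannot oscillate rapidly in a binomial parameter. Let $1\le r<M$ be integers and let $\theta_*$ be real. Let $W(\theta)$ be the multiple of $\cos^{2r}((\theta-\theta_*)/2)$ with mean $1$ over a period. It is a nonnegative trigonometric polynomial of degree $r$. Its Fourier coefficients have modulus at most $1$, so $W\le2r+1\le3r$. For $0\le j<2M$ put
$$t_j=\tau(j\pi/M),\qquad\omega_j=\frac{W(j\pi/M)}{2M},$$
so that $\sum_j\omega_j=1$. Define $\nu(Q)=\sum_j(-1)^j\omega_jQ(t_j)$.

\begin{lemma}\label{l1}
Let $Q=\sum_{k=0}^nd_kB_{k,n}$. If $M-r>n$, then $\nu(Q)=0$. If $\sum_k|d_k|B_{k,n}\le S$ on $[0,1]$ and $q=e^{-nI((M-r)/n)}\le1/2$, then $|\nu(Q)|\le8rSq$.
\end{lemma}

\begin{proof}
The number $\nu(Q)$ is the sum of the Fourier coefficients of $W\cdot(Q\circ\tau)$ at the frequencies $lM$, with $l$ an odd integer. This function has degree at most $n+r$, which proves the first assertion.

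By \eqref{ell}, with $t=(1-\cos\xi/\cosh\eta)/2\in[0,1]$,
$$|Q(\tau(\xi+i\eta))|\le(\cosh\eta)^n\sum_k|d_k|B_{k,n}(t)\le S(\cosh\eta)^n.$$
Shifting the line of integration and optimizing in $\eta$ shows that the $j$th Fourier coefficient of $Q\circ\tau$ has modulus at most $Se^{-nI(|j|/n)}$. Since $|l|M-r\ge|l|(M-r)$, the coefficient of $W\cdot(Q\circ\tau)$ at $lM$ has modulus at most $3rSq^{|l|}$. The sum over odd $l$ is at most $6rSq/(1-q^2)\le8rSq$.
\end{proof}

Next we build mixtures along which $C\cen$ is, locally, an arbitrary function of the mixing weight with Lipschitz constant close to $1$. Fix $0<w\le1/6$. Let $\Phi$ be the set of $1$-Lipschitz functions on $\mathbb R$ that vanish outside $(0,1)$. Let $E_-=(-1,0)$, $E_0=(0,1)$ and $E_+=(1,2)$. For $t\in[0,1]$ and $\varphi\in\Phi$, let $H_{t,\varphi}$ have the density that is symmetric in $(x,y)$ and is given by
$$h_{t,\varphi}(x,y)=\begin{cases}(1-2w)t&\text{on }E_-\times E_-,\\(1-2w)(1-t)&\text{on }E_+\times E_+,\\w(1+\varphi'(x))/2&\text{on }E_0\times E_-,\\w(1-\varphi'(x))/2&\text{on }E_0\times E_+.\end{cases}$$
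It vanishes outside these squares and their reflections in the diagonal. Put $\mu_t=(1-2w)t+w/2$. As $\int\varphi'=0$, both marginal densities equal $\mu_t$, $w$ and $\mu_{1-t}$ on $E_-$, $E_0$ and $E_+$, respectively.

Let $C_{t,\varphi}$ be the copula. On the images of the three squares above that have $E_-$ as a factor, its density is at most $1/\mu_t$, and $uv\le\mu_t(\mu_t+w)\le3\mu_t^2$. On the images of the other three, its density is at most $1/\mu_{1-t}$, and $(1-u)(1-v)\le3\mu_{1-t}^2$. Hence $C_{t,\varphi}\in\mathcal D_2$ for all $t$ and $\varphi$. Set
$$x_t=\frac{1/2-\mu_t}w,\qquad J_w=\{t:0\le x_t\le1\}=\Big\{t:\Big|t-\frac12\Big|\le\frac w{2-4w}\Big\}.$$
For $t\in J_w$, both $\mu_t$ and $\mu_{1-t}$ are at least $1/3$, so $H_{t,\varphi}\in\mathcal H$. For these $t$ the two medians equal $x_t$, and
$$C_{t,\varphi}\cen=(1-2w)t+wx_t+w\varphi(x_t).$$
For $t\notin J_w$ the medians lie in $E_-$ or in $E_+$. Then $C_{t,\varphi}\cen$ is the mass of a part of $E_-^2$ or of $E_+^2$, and it does not depend on $\varphi$. In all cases,
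\begin{equation}\label{value}
C_{t,\varphi}\cen=C_{t,0}\cen+w\varphi(x_t),\qquad0\le t\le1.
\end{equation}

\begin{proposition}\label{p2}
Let $J_0\subset J_w$ be a compact interval of positive length. Let $\varphi_1\in\Phi$ be constant on $\{x_t:t\in J_0\}$, and let $\Phi_1$ consist of the $\varphi\in\Phi$ that agree with $\varphi_1$ outside this set. Assume either that $J=[0,1]$, or that $J=J_0$ and $\log\lambda_n=o(n)$. Suppose that for some positive constants $b,\gamma$ and infinitely many $n$, a real statistic $Z_n$ satisfies
\begin{equation}\label{hyp}
\big|\E_{t,\varphi}Z_n-C_{t,\varphi}\cen\big|\le\frac b{m_n},\qquad\E_{t,\varphi}|Z_n-\E_{t,\varphi}Z_n|\le\frac{\gamma\lambda_n}{\sqrt n}
\end{equation}
for all $(t,\varphi)\in J\times\Phi_1$. Then $b\ge(1-2w)^2\pi/4$.
\end{proposition}

\begin{proof}
We consider only large $n$ for which \eqref{hyp} holds. Fix $\eps>0$ and put
$$M=\lceil(1+2\eps)m_n\rceil,\qquad a=\frac{(1-2w)^2\pi}{4M}.$$
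On $[0,\pi]$ we have $\tau'=\sqrt{\tau(1-\tau)}$, which is at least $(1-2w)/2$ when $\tau\in J_w$. Consecutive nodes $t_j$ in $J_0$ are thus at least $2a/(1-2w)$ apart. Let $s$ be the piecewise linear function that vanishes at and beyond the first and last nodes in $J_0$, and equals $(-1)^ja$ at the nodes $t_j$ between them. This is consistent with $t_{2M-j}=t_j$, and $s$ is $(1-2w)$-Lipschitz.

Define $\psi$ by $w\psi(x_t)=s(t)$, extended by zero. It is $1$-Lipschitz, so $\varphi_\pm=\varphi_1\pm\psi$ belong to $\Phi_1$. We have
$$H_{t,\varphi_\pm}=tH_{1,\varphi_\pm}+(1-t)H_{0,\varphi_\pm}.$$
Let $z_k^\pm$ be the conditional mean of $Z_n$ given that exactly $k$ observations come from the first component. It is finite and does not depend on $t$. Put $d_k=(z_k^+-z_k^-)/2$ and
$$Q(t)=\sum_kd_kB_{k,n}(t)=\tfrac12\big(\E_{t,\varphi_+}Z_n-\E_{t,\varphi_-}Z_n\big).$$
By \eqref{value}, \eqref{hyp} and Jensen's inequality, for $t\in J$,
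\begin{equation}\label{two}
|Q(t)-s(t)|\le\frac b{m_n},\qquad\sum_k|d_k|B_{k,n}(t)\le\frac{\gamma\lambda_n}{\sqrt n}+|Q(t)|\le S,
\end{equation}
where $S=(\gamma+1)\lambda_n/\sqrt n$.

Let $J_1$ be the middle third of $J_0$, and choose $\theta_*$ so that $\tau(\theta_*)$ is its midpoint. There is a $c_1>0$, depending only on $J_0$, such that
\begin{equation}\label{out}
\sum_{j:\,t_j\notin J_1}\omega_j\le3re^{-c_1r}.
\end{equation}
We shall take $r=o(m_n)$ with $r=O(\ell_n)$. Then $M-r\ge(1+\eps)m_n$. If $M-r\le n$, it follows that $m_n<n$, $\lambda_n=e^{\ell_n}$ and $q\le e^{-(1+\eps)\ell_n}$. By \eqref{size}, the bound of Lemma \ref{l1} then satisfies
\begin{equation}\label{small}
m_n\cdot8rSq=O\big(\ell_n^{3/2}e^{-\eps\ell_n}\big)=o(1).
\end{equation}

\textbf{Case 1.} $J=[0,1]$. Keep $r$ fixed. Whether or not $M-r>n$, Lemma \ref{l1} and \eqref{small} give $m_n\nu(Q)\to0$. On the other hand, $(-1)^js(t_j)$ is nonnegative for all $j$ and equals $a$ when $t_j\in J_1$. By \eqref{two} and \eqref{out},
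$$\nu(Q)\ge a(1-3re^{-c_1r})-b/m_n.$$
Multiply by $m_n$ and let $n\to\infty$, then $r\to\infty$, then $\eps\to0$.

\textbf{Case 2.} $J=J_0=[t',t'']$ and $\log\lambda_n=o(n)$. Here $\ell_n=\log\lambda_n=o(m_n)$, and we take $r=\lceil2\ell_n/c_1\rceil$. Let
$$d_k^*=d_k\ind\{k/n\in J_0\},\qquad Q^*=\sum_kd_k^*B_{k,n}.$$
Each $B_{k,n}$ is unimodal with mode $k/n$. So \eqref{two} implies $\sum_k|d_k^*|B_{k,n}\le S$ on the whole of $[0,1]$. As before, $m_n\nu(Q^*)\to0$.

For $t\in J_1$ and $k/n>t''$,
$$\frac{B_{k,n}(t)}{B_{k,n}(t'')}\le\Big[\Big(\frac t{t''}\Big)^{t''}\Big(\frac{1-t}{1-t''}\Big)^{1-t''}\Big]^n\le e^{-c_2n},$$
with $c_2>0$ depending only on $J_0$. The same holds with $t'$ when $k/n<t'$. Hence $|Q-Q^*|\le2Se^{-c_2n}$ on $J_1$. As $|Q^*|\le S$ on $[0,1]$, \eqref{two} and \eqref{out} give
$$\nu(Q^*)\ge a-\frac b{m_n}-2Se^{-c_2n}-3r(a+S)e^{-2\ell_n}.$$
Since $m_nS=O(\ell_n^{1/2}e^{\ell_n})$, the last two terms are $o(1/m_n)$. Multiply by $m_n$ and let $n\to\infty$, then $\eps\to0$.
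\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{t1}]
Suppose that one of the lower limits is less than some $b<\pi/4$. All the $C_{t,\varphi}$ lie in $\mathcal D_2$. So for infinitely many $n$ there is an estimator such that $Z_n=T_n\cen$ satisfies \eqref{hyp} on $[0,1]\times\Phi$, with $\gamma=1$. Proposition \ref{p2}, with $J_0=J_w$ and $\varphi_1=0$, gives $b\ge(1-2w)^2\pi/4$. This is false for small $w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Suppose that the supremum is less than some $b<\pi/4$, and choose $w$ with $(1-2w)^2\pi/4>b$. The space $J_w\times\Phi$ is complete for the distance $|t-\tilde t|+\int|\varphi'-\tilde\varphi'|$. We have $h_{t,\varphi}\le2h_{1/2,0}$, and $Z_n$ is integrable under $H_{1/2,0}$. By dominated convergence, both left-hand sides in \eqref{hyp} are continuous on this space.

For each integer $\gamma\ge1$, the set of $(t,\varphi)$ that satisfy \eqref{hyp} for all $n\ge\gamma$ is therefore closed. These sets cover the space, because $H_{t,\varphi}\in\mathcal H$ and $m_n\sim\sqrt{2n\log\lambda_n}$. By Baire's theorem, one of them contains a ball. We may assume that its centre $(t_*,\varphi_0)$ has $x_*=x_{t_*}\in(0,1)$.

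For small $\delta>0$, let $g$ be the continuous map that is the identity outside $[x_*-\delta,x_*+\delta]$, equals $x_*$ on $[x_*-\delta^2,x_*+\delta^2]$, and has slope $1/(1-\delta)$ on the two remaining intervals. Put
$$\varphi_1=(1-\delta)\,\varphi_0\circ g\in\Phi,\qquad J_0=\{t:|x_t-x_*|\le\delta^2\}.$$
Every $\varphi\in\Phi_1$ equals $(1-\delta)\varphi_0$ outside $[x_*-\delta,x_*+\delta]$, so $\int|\varphi'-\varphi_0'|\le5\delta$. For small $\delta$, the set $J_0\times\Phi_1$ thus lies in the ball. Proposition \ref{p2}, with $J=J_0$, gives a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cr1}]
Take $\lambda_n=\sqrt{2\log\log n}$. Then $\lambda_n/\sqrt n=1/R_n$ and $m_n\sim\sqrt{n\log\log\log n}$. Part (a) follows from Theorem \ref{t3}. For the estimator of Theorem \ref{t2} we have $R_n\|T_n-C_n\|\le\delta_n$, and so $R_n\E\|T_n-C\|\to0$ by \eqref{kiefer}. Together with the second part of \eqref{kiefer}, this proves the assertions on the deviation in (b). The assertion on the bias follows from Theorems \ref{t1} and \ref{t2}.
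\end{proof}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Proposition \ref{p1}]
As before, $A$ denotes constants that depend only on $\eps$. We use a classical fact (see Vaaler \cite{vaa}): there is a real odd entire function $\sigma$ of exponential type $\pi$ with $\int_{\mathbb R}|\sigma(y)-\operatorname{sgn}y|\,dy=1$. Thus $\Psi_0(y)=(1+\sigma(y/\pi))/2$ has type $1$ and lies at $L^1$ distance $\pi/2$ from $\ind\{y\ge0\}$.

We first improve its decay. Let $\kappa_1$ have integral $1$ and an even nonnegative Fourier transform in $C_c^\infty(-1,1)$, and put $\Psi_1(y)=\int_{-\infty}^y\kappa_1$. The function $f_0=\Psi_0-\Psi_1$ is odd, integrable and of type at most $1$, so its Fourier transform vanishes outside $[-1,1]$. The odd functions
$$f_\delta(y)=f_0((1-2\delta)y)\,\kappa_1(\delta y)/\kappa_1(0)$$
have Fourier transforms in $C_c^\infty(-1,1)$, and tend to $f_0$ in $L^1$ as $\delta\to0$. For a small $\delta$, set
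$$\Psi=\Psi_1+f_\delta,\qquad\kappa=\Psi',\qquad\Gamma(z)=\Psi(z)-\ind\{\Re z\ge0\}.$$
Then $\kappa$ is real and even, with Fourier transform in $C_c^\infty(-1,1)$. Hence $|\kappa(z)|\le Ae^{|\Im z|}(1+|z|)^{-3}$ on $\mathbb C$. Also, $\Gamma(z)$ equals $-\int_0^\infty\kappa(z+y)\,dy$ if $\Re z\ge0$, and $\int_0^\infty\kappa(z-y)\,dy$ otherwise. Therefore
\begin{equation}\label{gam}
\int_{\mathbb R}|\Gamma(y)|\,dy\le\frac\pi2+\eps,\qquad|\Gamma(z)|\le\frac{Ae^{|\Im z|}}{(1+|z|)^2}.
\end{equation}

Write $u=\tau(\alpha)$ with $\alpha\in[0,\pi]$, and define
$$P(\theta)=\int_{-\alpha}^\alpha\sum_{j\in\mathbb Z}m\,\kappa\big(m(\theta-y+2\pi j)\big)\,dy.$$
By Poisson summation, $P$ is a real even trigonometric polynomial of degree less than $m$. So $P=p_{m,u}\circ\tau$ for an algebraic polynomial $p_{m,u}$ of degree less than $m$. For $\theta=\xi+i\eta$,
\begin{multline}\label{per}
P(\theta)-\sum_j\ind\{-\alpha\le\xi+2\pi j<\alpha\}\\
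=\sum_j\big[\Gamma(m(\theta+\alpha+2\pi j))-\Gamma(m(\theta-\alpha+2\pi j))\big].
\end{multline}
If $\xi\in[0,\pi]$, then $|\theta\pm\alpha+2\pi j|\ge\max\{|\theta-\alpha|,2\pi(|j|-1)\}$, and the sum of indicators equals $\ind\{\xi\le\alpha\}$ unless $\xi=\alpha$. By \eqref{gam},
\begin{equation}\label{loc}
\big|P(\theta)-\ind\{\xi\le\alpha\}\big|\le\frac{Ae^{m|\eta|}}{(1+m\min\{|\theta-\alpha|,\pi\})^2},\qquad0\le\xi\le\pi.
\end{equation}
The case $\xi=\alpha$ is included, because $(1+y)^2\le2e^y$ for $y\ge0$.

\medskip\noindent\textbf{Property (P.i).} The function $\tilde f(\theta)=f(\tau(\theta))|\sin\theta|$ is even and $2\pi$-periodic, with values in $[0,1]$. For almost all real $\theta$, the left side of \eqref{per} is $e_{m,u}(\tau(\theta))$. Hence
\begin{align*}
\int_0^1e_{m,u}(x)f(x)\,dx&=\frac14\int_{-\pi}^\pi e_{m,u}(\tau(\theta))\tilde f(\theta)\,d\theta\\
&=\frac14\int_{\mathbb R}\Gamma(my)\big[\tilde f(y-\alpha)-\tilde f(y+\alpha)\big]\,dy.
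\end{align*}
The bracket lies in $[-1,1]$, and \eqref{gam} gives (P.i).

\medskip\noindent\textbf{Property (P.ii).} This follows from \eqref{loc} with $\eta=0$, since $x=\tau(\theta)$ gives $dx/\sqrt{x(1-x)}=d\theta$.

\medskip\noindent\textbf{Property (P.iii).} Fix $k$ and write $x=k/N=\tau(\vartheta)$ with $\vartheta\in[0,\pi]$. Put $\chi=\ind\{k\le Nu\}=\ind\{\vartheta\le\alpha\}$, and note that $|x-u|\le|\vartheta-\alpha|/2$. For $k=0$ and $k=N$ we have $a(k)=p_{m,u}(x)$, and \eqref{loc} applies directly.

Let $0<k<N$. For real $y$ put $\zeta=1-x+xe^{iy}$ and, when $\zeta\ne0$, $z=xe^{iy}/\zeta$. Then $1-z=(1-x)/\zeta$ and
$$\zeta^N\big(p_{m,u}(z)-\chi\big)=\sum_{j=0}^N\big(a(j)-\chi\big)B_{j,N}(x)e^{ijy}.$$
Consequently,
\begin{equation}\label{cau}
|a(k)-\chi|\,B_{k,N}(x)\le\frac1{2\pi}\int_{-\pi}^\pi|\zeta|^N\,|p_{m,u}(z)-\chi|\,dy.
\end{equation}
Write $z=\tau(\theta)$, with $\theta=\xi+i\eta$ and $\xi\in[0,\pi]$. By \eqref{ell},
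$$\cosh\eta=1/|\zeta|,\qquad\cos\xi=\cos\vartheta\cosh\eta.$$
In particular $\sin\vartheta\ge\sin\xi\ge0$, and so
$$\cos(\xi-\vartheta)\ge\frac{\cos^2\xi}{\cosh\eta}+\sin^2\xi\ge\frac1{\cosh\eta}.$$
Since $\arccos(1/\cosh\eta)=\int_0^{|\eta|}ds/\cosh s$, we get $|\xi-\vartheta|\le|\eta|$.

This has two consequences. First, $|\vartheta-\alpha|\le2|\theta-\alpha|$, so that $\min\{|\theta-\alpha|,\pi\}\ge|x-u|$. Second, if $\ind\{\xi\le\alpha\}\ne\chi$, then $\alpha$ lies between $\xi$ and $\vartheta$. In that case $|x-u|\le|\eta|$, and $(1+m|x-u|)^2\le2e^{m|\eta|}$. Whether or not the two indicators agree, \eqref{loc} therefore gives
$$|p_{m,u}(z)-\chi|\le\frac{Ae^{m|\eta|}}{(1+m|x-u|)^2}.$$
By the definition of $I$,
$$e^{m|\eta|}|\zeta|^{(1-\eps)N}=\exp\big\{(1-\eps)N(\rho|\eta|-\log\cosh\eta)\big\}\le e^{(1-\eps)NI(\rho)}.$$
Finally, $|\zeta|^2=1-4x(1-x)\sin^2(y/2)$, whence
$$\int_{-\pi}^\pi|\zeta|^{\eps N}\,dy\le\frac A{\sqrt{Nx(1-x)}}.$$
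By Stirling's formula, $B_{k,N}(k/N)$ is at least an absolute multiple of $1/\sqrt{Nx(1-x)}$. Substituting these bounds in \eqref{cau} proves (P.iii).
\end{proof}

\end{document}
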